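# Policy Gradient Play with Kinked Networked Policies: Arbitrary Dynamics and a Sharp Dithering Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In networked policy gradient play, each agent's policy depends on the parameters of all agents, which it tracks by averaging over a time-varying network. Existing guarantees require Lipschitz score functions, which rules out kinks such as max(0,·) in the policies. We ask whether vanishing belief errors remain harmless at kinks, and show that they do not. Given any smooth compactly supported vector field, we construct an identical-interest game whose potential is strongly concave on the region of play. Perfectly informed agents converge to its maximizer. Over every admissible network and on every sample path, one agent's parameters follow the given field instead, although belief errors are O(1/t). We then show that evaluating the score at a randomly perturbed belief restores stationarity in every Markov potential game with Lipschitz log-policies. The perturbation radius need only vanish more slowly than the step size, and no constant multiple of the step size suffices.**

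## I. Introduction

Networked policies let an agent condition its actions on the policy parameters of other agents. Aydın and Eksin [1] analyze policy gradient play with such policies in Markov potential games, where agents learn about each other's parameters by local averaging. Their proof treats the belief error as a vanishing perturbation of gradient ascent on the potential. This step uses Lipschitz continuity of the score function.

The networked policy in the experiments of [1] does not have this property. It penalizes an agent whose parameter exceeds those of the others through a term $\max(0,\cdot)$ [1, Eq. (23)]. Policies that feed the joint parameters to ReLU units have similar kinks. With perfect information, such kinks are harmless [4]. In this study, we ask whether they remain harmless when the information is only asymptotically perfect.

We prove that they do not, in a strong sense: play can follow an arbitrary vector field (Theorem 1) and can cycle forever away from all Nash equilibria (Corollary 1). The cause is a coincidence of scales. Iterates chatter within a few steps of a kink, and belief errors are also of the size of a few steps. Agents can therefore disagree forever about which side of the kink they are on (Lemma 3). Random dithering separates the two scales and restores stationarity (Theorem 2).

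Later work on networked policies proves almost sure convergence for differentiable policies [2], and studies parameter-dependent policies in one-shot games [3]. In nonsmooth optimization, the stochastic subgradient method converges on definable functions [4]. So do decentralized versions in which each agent updates a full copy of the variable [5]. For games with partial information, [6] allows discontinuous game mappings in a proximal algorithm, under a restricted monotonicity condition. The closest study is [7], where processors update their own blocks from delayed reads. It relates the iterates to invariant sets of a blockwise differential inclusion, and describes the limits as blockwise stationary. We show that under belief averaging even blockwise stationarity can fail. The sensitivity of sliding motions to small imperfections is classical [8]. Our remedy is standard randomized smoothing [9], which has also been applied to nonsmooth potential games [10].

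The contributions are *i)* a construction of arbitrary dynamics that holds for strongly concave potentials and all admissible networks at once, *ii)* the sharp scale of smoothing that removes them, and *iii)* an example in which the penalty of [1] leads to the worst joint policy.

## II. Markov Potential Games with Nonsmooth Policies

Agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, observe a state $s$, take a joint action $a$, and receive rewards $r_i(s,a)$. The state and action spaces are standard Borel. The transition kernel, the initial distribution and the discount factor $\gamma\in(0,1)$ are fixed.

Agent $i$ owns a block $\theta_i\in\mathbb R^{M_i}$ of $\theta\in\mathbb R^M$, where $M_i=0$ is allowed. Its policy $\pi_{i,\theta}(\cdot|s)$ is a positive density with respect to a fixed measure, and may depend on all of $\theta$. With $\Pi_\theta=\prod_i\pi_{i,\theta}$, its value is
$$u_i(\theta)=\mathbb E_{\Pi_\theta}\Big[\sum_{\tau\ge0}\gamma^\tau r_i(s_\tau,a_\tau)\Big].$$

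**Definition 1 (Potential)** *The game is a Markov potential game if there is a function $u$ such that $u_i-u$ does not depend on $\theta_i$, for every $i$.*

**Assumption 1 (Bounded Rewards)** *$|r_i(s,a)|\le R$ for all $i,s,a$.*

**Assumption 2 (Bounded Scores)** *Each map $\theta\mapsto\log\pi_{i,\theta}(a_i|s)$ is $B$-Lipschitz. Agents use a bounded measurable score $\psi(\theta,s,a)$ which, for each $(s,a)$, equals $\nabla\log\Pi_\theta(a|s)$ for almost every $\theta$.*

This keeps the boundedness part of [1, Assumption 6] and drops continuity of the score. In our examples, $v_+=\max(0,v)$, and $\psi$ is given by the chain rule with $(v_+)'=\mathbf 1\{v>0\}$.

Let $\partial u$ be the Clarke subdifferential. We call $\theta$ stationary if $0\in\partial u(\theta)$. Following [11], we measure approximate stationarity by
$$G_\delta(\theta)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|\theta'-\theta\|\le\delta}\partial u(\theta')\Big).$$

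## III. Networked Play with Dithered Scores

### A. Gradient Estimates

In round $t\ge0$, agent $i$ holds a belief $\hat\theta^i_t\in\mathbb R^M$ whose own block is $\theta_{i,t}$, and it acts according to $\pi_{i,\hat\theta_t^i}$. The episode has independent horizons with $\mathbb P(\mathcal T_1\ge\tau)=\gamma^\tau$ and $\mathbb P(\mathcal T_2\ge\tau)=\gamma^{\tau/2}$. Agent $i$ computes
$$\hat Q_i=\sum_{\tau=0}^{\mathcal T_2}\gamma^{\tau/2}r_i(s_{\mathcal T_1+\tau},a_{\mathcal T_1+\tau}),\qquad \hat\nabla_{i,t}=\frac{\hat Q_i}{1-\gamma}\,\psi_i(\vartheta^i_t,s_{\mathcal T_1},a_{\mathcal T_1}),\tag{1}$$
where $\psi_i$ is the $i$th block of $\psi$. The horizon laws and the prefactor are those of the unbiased estimator of [12], which [1] adapts with slightly different printed constants.

The score is evaluated at $\vartheta^i_t=\hat\theta^i_t+\delta_t\xi^i_t$. Here $\xi_t^i$ is uniform on the unit ball, independent of the past and of the episode, and $\delta_t\ge0$ is a deterministic *dithering radius*. The algorithm of [1] has $\delta_t=0$. The update is
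$$\theta_{i,t+1}=\theta_{i,t}+\alpha_t\hat\nabla_{i,t},\qquad\alpha_t=\frac1{t+t_0},\quad t_0\ge1.\tag{2}$$
By *perfect information* we mean $\vartheta^i_t=\hat\theta^i_t=\theta_t$ for all $i$ and $t$.

### B. Beliefs over Time-Varying Networks

Initial beliefs are exact. For $t\ge1$ and $j\ne i$, agent $i$ averages over an undirected graph $(\mathcal N,\mathcal E_t)$:
$$\hat\theta^i_{j,t}=w^i_{jj,t}\,\theta_{j,t}+\sum_{l\ne j}w^i_{jl,t}\,\hat\theta^l_{j,t-1}.\tag{3}$$

**Assumption 3 (Admissible Networks)** *There is a connected graph on $\mathcal N$ each of whose edges appears in every $T_B$ consecutive rounds. The weights in (3) sum to one. They are at least $h>0$ if $l=i$ or $(i,l)\in\mathcal E_t$, and zero otherwise.*

These are the network conditions of [1], [13]. Graphs and weights may depend on the past.

**Lemma 1 (Beliefs Mix Several Rounds)** *Let $n=NT_B$. There is $D=D(N,h,T_B)\ge1$ such that, for all $i\neq j$ and $t$, we have $\hat\theta^i_{j,t}=\sum_{\tau=0}^tp_\tau\theta_{j,\tau}$ for a probability vector $p$ satisfying:*

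*(i) $\sum_\tau p_\tau(\alpha_\tau+\dots+\alpha_t)\le D\alpha_t$;*

*(ii) if $t\ge n$, at least two of $p_{t-n+1},\dots,p_t$ are at least $h^n$.*

*Proof:* Fix the realized weights and place a token at $i$. In rounds $\tau=t,t-1,\dots,1$, move it from its position $l'$ to $l$ with probability $w^{l'}_{jl,\tau}$. Let $S$ be the round in which it first reaches $j$, with $S=0$ if it never does. Unrolling (3) gives the representation with $p_\tau=\mathbb P(S=\tau)$.

From any position, the token can reach a neighbor of $j$ in the connected graph within $(N-2)T_B$ rounds, by waiting for each edge. It can then cross to $j$ in either of the next two blocks of $T_B$ rounds. Each of these two routes has probability at least $h^n$. This proves (ii), and also $\mathbb P(t-S\ge kn)\le(1-h^n)^k$. Since $\alpha_S+\dots+\alpha_t\le(1+t-S)^2\alpha_t$, (i) follows. ■

The estimates (1) are bounded, so (i) gives, on every sample path,
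$$\|\hat\theta^i_t-\theta_t\|=O(\alpha_t).\tag{4}$$

## IV. Arbitrary Dynamics in Strongly Concave Potential Games

Fix $N,h,T_B$, constants $C\ge1$ and $\eta\in(0,1/16]$, and a twice continuously differentiable field $X:\mathbb R^d\to\mathbb R^d$ that vanishes outside the unit ball.

### A. The Game

For $k=1,\dots,d$, let
$$\phi_{d+k}(y)=-c_0\sqrt{1+\|y\|^2},\qquad \phi_k(y)=X_k(y)+y_k+\phi_{d+k}(y).$$
Take $c_0$ so large that all $2d$ of these Lipschitz functions are concave and satisfy
$$\langle\nabla\phi_k(y),y\rangle\le-\|y\|\quad\text{for }\|y\|\ge1/4.\tag{5}$$

Agent 1 owns $(z,x)\in\mathbb R\times\mathbb R^{2d}$, agent 2 owns $y\in\mathbb R^d$, and the others own no parameters. For a small $\epsilon>0$, write
$$\zeta=\epsilon z,\qquad v_k=x_k-\phi_k(y),\qquad g_k=\zeta+v_k,\qquad (Ax)_k=x_k-x_{d+k}.$$
Then $Ax-y=X(y)+Av$. We describe sets in the coordinates $(\zeta,x,y)$, in which the following do not depend on $\epsilon$:
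$$\begin{aligned}\mathcal U&=\{-\tfrac12<\zeta<-\tfrac14,\ -3<v_k<-2\ \forall k,\ \|y\|<1\},\\ \mathcal K_0&=\{|\zeta|\le1,\ |v_k|\le3\ \forall k,\ \|y\|\le2\},\\ \mathcal K_1&=\{\bar f\ge\textstyle\sum_k\phi_k(0)-1\},\qquad\bar f=-|\zeta|+\sum_k(\phi_k(y)-|g_k|).\end{aligned}$$
Both $\mathcal K_0$ and $\mathcal K_1$ are compact. Choose $L$ so that they lie in the interior of the ellipsoid $\mathcal K=\{\|(\zeta,x,y-Ax)\|\le L\}$. Let $H(w)=\|w\|^2/2$ for $\|w\|\le L$, and $H(w)=L\|w\|-L^2/2$ otherwise. Set
$$P=n+1\ge3,\qquad K=P+2,\qquad\Lambda=(KD+1)h^{-n}\ge K+1\ge 6,$$
and define the Lipschitz function
$$f=\frac{\Lambda\zeta-(P\Lambda-1)\zeta_+}{\epsilon^2}+\sum_{k=1}^{2d}\big(x_k-K(g_k)_+\big)-\epsilon H(\zeta,x,y-Ax).\tag{6}$$
On $\mathcal K$, the chain rule gives
$$\nabla_yf=\epsilon\big(X(y)+Av\big)+K\sum_k\mathbf 1\{g_k>0\}\nabla\phi_k(y).\tag{7}$$

The first term of (6) makes $\zeta$ a sawtooth. The second holds $x$ near $\phi(y)$, with $g_k$ positive only at the tips of the teeth. Averaging will hide these tips from agent 2, which removes the sum in (7).

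Let $F=\nu(f-\min_{\mathcal K}f)$, with $\nu>0$ so small that $0\le F\le\epsilon$ on $\mathcal K$. States are drawn independently and uniformly from $\mathcal N$, and actions are $\pm1$. In state $s$, agent $s$ plays $a$ with probability $e^{aF(\theta)}/(2\cosh F(\theta))$, and the others toss fair coins. Every agent receives $R$ times the action of agent $s$. We take
$$\gamma=\epsilon^2,\qquad\kappa=C/\epsilon,\qquad R=(1-\gamma)\kappa/\nu.$$
Assumptions 1–2 hold, and the potential is the common value $u=(\kappa/\nu)\tanh F$.

Put $\ell_t=\kappa\alpha_t$, and let $a$ be the rewarded action at stage $\mathcal T_1$. Then (2) reads
$$\theta_{i,t+1}=\theta_{i,t}+\ell_tm_{i,t}\nabla_if(\vartheta^i_t),\qquad m_{i,t}=\frac{a\hat Q_i}R\big(1-a\tanh F(\vartheta^i_t)\big).\tag{8}$$
On every sample path, $|a\hat Q_i/R-1|\le\epsilon/(1-\epsilon)$. Hence $0<m_{i,t}\le4$, and $m_{i,t}=1+O(\epsilon)$ when $\vartheta^i_t\in\mathcal K$. In this section, constants in $O(\cdot)$ may depend on $X,c_0,L,P,K,\Lambda,D$, but not on $\epsilon$, $t$, $t_0$, the network or the sample path.

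### B. Analysis

**Lemma 2 (Perfect Information)** *For small $\epsilon$, $u$ is strongly concave on $\mathcal K$ and has a unique maximizer $\theta^*$ on $\mathbb R^M$, which is interior to $\mathcal K$. With perfect information, $\theta_t\to\theta^*$ from every initial point and on every sample path.*

*Proof:* Each $g_k$ is convex, so $f$ is concave, and it is strongly concave on $\mathcal K$. On $[0,\epsilon]$, $\tanh$ is concave with derivative bounded away from zero, so $u$ is also strongly concave on $\mathcal K$. Substituting $x_k=\phi_k(y)+g_k-\zeta$ in (6) gives $f\le\bar f$ for small $\epsilon$. At $(0,\phi(0),0)$, we have $f=\sum_k\phi_k(0)-O(\epsilon)$. Thus $f$ attains its maximum, only within $\mathcal K_1$, and hence at a single point.

With perfect information, (8) is a supergradient step on $f$ with a common multiplier $m_t$. For some constant $c$,
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\ell_tm_t\big(f(\theta^*)-f(\theta_t)\big)+c\,\ell_t^2.$$
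So $\|\theta_t-\theta^*\|$ converges. The iterates are then bounded, and $m_t$ is bounded away from zero. Since $\sum_t\ell_t=\infty$, a subsequence of $f(\theta_t)$ tends to $f(\theta^*)$. The limit of the distance is therefore zero. ■

Call round $t$ *regular* if $\theta_t\in\mathcal K_0$, if $\vartheta^1_t,\vartheta^2_t\in\mathcal K$, and if $g_k(\vartheta^2_t)<0$ for all $k$.

**Lemma 3 (Hidden Kinks)** *Let $\epsilon$ be small, $t_0\ge2\kappa^2$, $\theta_0\in\mathcal U$ and $\delta_t\le C\alpha_t$. For every admissible network and every sample path, all rounds are regular, $v_t\to0$, and*
$$y_{t+1}=y_t+\lambda_tX(y_t)+e_t,\qquad \tfrac12C\alpha_t\le\lambda_t\le2C\alpha_t,\qquad\sum_t\|e_t\|\le\eta.\tag{9}$$

*Proof:* The hypotheses give $\ell_t\le\epsilon$, $\sum_t\ell_t^2\le1$, $\delta_t\le\epsilon\ell_t$, and $\ell_{t+q}=(1+O(\epsilon))\ell_t$ for $0\le q\le P$. We assume that all rounds before $t$ are regular and show that round $t$ is regular. All time indices below are at most $t$, and distances refer to the coordinates $(\zeta,x,y)$.

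*Step 1: increments.* Let $\chi_\tau=\mathbf 1\{\zeta(\vartheta^1_\tau)>0\}$ and $\chi_{k,\tau}=\mathbf 1\{g_k(\vartheta^1_\tau)>0\}$. The step in $z$ changes $\zeta$ by $\epsilon^2\ell_\tau m_{1,\tau}\partial_\zeta f$. So, for $\tau<t$, (6)–(8) give
$$\begin{aligned}\zeta_{\tau+1}-\zeta_\tau&=\big(\Lambda-(P\Lambda-1)\chi_\tau+O(\epsilon)\big)\ell_\tau,\\ v_{k,\tau+1}-v_{k,\tau}&=\big(1-K\chi_{k,\tau}+O(\epsilon)\big)\ell_\tau,\\ y_{\tau+1}-y_\tau&=O(\epsilon)\ell_\tau.\end{aligned}\tag{10}$$
Agent 1 is uncertain only about $y$. Lemma 1(i) therefore gives, for $\tau\le t$,
$$\vartheta^1_\tau=\theta_\tau+O(\epsilon)\ell_\tau,\qquad\vartheta^2_\tau=\theta_\tau+O(1)\ell_\tau.\tag{11}$$

*Step 2: the sawtooth.* Call $\tau$ a *peak* if $\chi_\tau=1$. By (11), $\zeta_\tau\ge-O(\epsilon)\ell_\tau$ at peaks, and $\zeta_\tau\le O(\epsilon)\ell_\tau$ in other rounds. Induction with (10) gives $\zeta_\tau\le(\Lambda+1)\ell_\tau$ in all rounds.

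Let $\tau$ be a peak and $1\le q\le P$, with no peak strictly between $\tau$ and $\tau+q$. Then
$$\zeta_{\tau+q}=\zeta_\tau+\big((q-P)\Lambda+1+O(\epsilon)\big)\ell_\tau.\tag{12}$$
This is at most $-\ell_\tau$ if $q\le P-2$, and at least $\ell_\tau/2$ if $q=P$. Hence the next peak comes after $P-1$ or $P$ rounds. Also, $\zeta_\tau=O(1)\ell_\tau$ from the first peak on.

*Step 3: kinks are crossed only at peaks.* We claim that
$$g_{k,\tau}\le\big(K-\Lambda(1-\chi_\tau)\big)\ell_\tau.\tag{13}$$
Until the first peak, $\zeta$ rises by at least $5\ell_\tau$ per round and by less than $1$ in total, while $v_k$ rises by at most $2\ell_\tau$ per round. So $v_k\le-1.6$ and $g_k\le-1$ up to and including the first peak, and (13) holds there.

Now suppose (13) holds at a peak $\tau$. Then $g_{k,\tau}-K\chi_{k,\tau}\ell_\tau\le O(\epsilon)\ell_\tau$, by (13) if $\chi_{k,\tau}=1$ and by (11) otherwise. Up to and including the next peak, (10) and (12) give
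$$g_{k,\tau+q}\le\big(q+1+(q-P)\Lambda+O(\epsilon)\big)\ell_\tau.$$
Here $q\le P$, and $q\le P-1$ unless $\tau+q$ is a peak. Since $K=P+2$, (13) follows.

*Step 4: agent 2 sees no crossing.* Write $\hat\theta^2_{1,t}=\sum_\tau p_\tau\theta_{1,\tau}$. The function $g_k$ is affine in $\theta_1$, and $\sum_\tau p_\tau\|y_t-y_\tau\|=O(\epsilon)\ell_t$ by (10) and Lemma 1(i). Hence
$$g_k(\vartheta^2_t)=\sum_\tau p_\tau g_{k,\tau}+O(\epsilon)\ell_t.$$
If $t<n$, no peak has occurred because $\zeta_0<-1/4$, and (13) bounds the sum by $-\ell_t$. If $t\ge n$, the two rounds in Lemma 1(ii) are at most $P-2$ apart, so one of them is not a peak. Then (13) bounds the sum by $(KD-\Lambda h^n)\ell_t=-\ell_t$. In both cases $g_k(\vartheta^2_t)<0$.

*Step 5: the slow motion.* If $v_{k,\tau}\le-(\Lambda+2)\ell_\tau$, then $g_{k,\tau}\le-\ell_\tau$, so $\chi_{k,\tau}=0$ and $v_k$ rises by at least $\ell_\tau/2$. Otherwise $v_{k,\tau+1}\ge-(\Lambda+2+K)\ell_\tau$. In the other direction, $v_k<0$ before the first peak, and $v_k=g_k-\zeta\le O(1)\ell_\tau$ afterwards. By induction,
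$$|v_{k,\tau}|\le\max\Big\{3-\tfrac12\sum_{\tau'<\tau}\ell_{\tau'},\ O(1)\ell_\tau\Big\}.\tag{14}$$
For $\tau<t$, regularity, (7) and (11) give
$$y_{\tau+1}-y_\tau=\lambda_\tau\big(X(y_\tau)+Av_\tau+O(1)\ell_\tau\big),\qquad\lambda_\tau=\epsilon\ell_\tau m_{2,\tau}=C\alpha_\tau m_{2,\tau}.$$
By (14), $\sum_{\tau<t}\|e_\tau\|\le O(\epsilon)\sum_{\tau<t}\ell_\tau(\|v_\tau\|+\ell_\tau)=O(\epsilon)$, which is at most $\eta$. Since $X$ vanishes outside the unit ball, $\|y_t\|\le1+O(\epsilon)\le2$. Thus $\theta_t\in\mathcal K_0$, and (11) places $\vartheta^1_t$ and $\vartheta^2_t$ in $\mathcal K$.

Round $t$ is therefore regular. This completes the induction and proves (9), and (14) gives $v_t\to0$. ■

Lemmas 2 and 3 prove our first main result.

**Theorem 1 (Arbitrary Dynamics)** *For any $N,h,T_B,C,\eta$ and $X$ as above, there are a finite identical-interest game satisfying Assumptions 1–2 with $\theta_2=y\in\mathbb R^d$, a compact convex set $\mathcal K$, and an open set $\mathcal U\subset\mathcal K$ projecting onto $\{\|y\|<1\}$, with the following properties.*

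*(i) The potential is strongly concave on $\mathcal K$. With perfect information, play always converges to its unique global maximizer, which lies in $\mathcal K$.*

*(ii) Let $t_0$ be large, $\theta_0\in\mathcal U$ and $0\le\delta_t\le C\alpha_t$. Over every admissible network and on every sample path, play stays in $\mathcal K$, and $y_t$ follows the Euler scheme (9) for $\dot y=X(y)$ with total error at most $\eta$.*

Part (ii) includes the static complete graph. It is not caused by the convention at kinks: when $\delta_t>0$, scores are almost surely evaluated only at points of differentiability.

**Corollary 1 (Cycling Away from Equilibria)** *For a suitable $X$ and an open set of initial points in Theorem 1(ii), $y_t$ circles the origin forever. Moreover, there is $c>0$ such that, for all large $t$,*
$$G_c(\theta_t)\ge c\qquad\text{and}\qquad\sup_{y}u_2(\theta_{1,t},y)\ge u_2(\theta_t)+c.$$

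*Proof:* Let $d=2$ and $X(y)=Jy$ for $\|y\|\le3/4$, where $J$ is the rotation by $\pi/2$. Take $7/16<\|y_0\|<9/16$, and $t_0$ so large that $\sum_t\lambda_t^2\le1/16$. While $\|y_t\|\le3/4$, the radius changes by at most $\lambda_t^2+\|e_t\|$ per round, so it stays in $[5/16,11/16]$. The angle increases by $\arctan\lambda_t+O(\|e_t\|)$, and these increments sum to infinity.

Let $b(y)=-y+\iota Jy$. By (5), for small $\iota>0$ we have $\langle b(y),\nabla\phi_k(y)\rangle\ge\|y\|/2$ on the annulus. Also $\langle b(y),X(y)\rangle=\iota\|y\|^2$ there. Now use (7), $v_t\to0$ and uniform continuity. For large $t$, the derivative of $u$ in the direction $(0,b(y_t))$ exceeds a fixed positive constant almost everywhere in a ball of fixed radius around $\theta_t$. Since $u=u_2$ is Lipschitz, both inequalities follow. ■

## V. Convergence above the Dithering Threshold

We return to an arbitrary Markov potential game under Assumptions 1–3. Let $\delta_t>0$ decrease to zero, and put
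$$u^\delta(\theta)=\mathbb E\,u(\theta+\delta\xi),\qquad\beta_t=\delta_t+\alpha_t/\delta_t,$$
where $\xi$ is uniform on the unit ball. Let $\hat\nabla_t$ stack the estimates (1). Let $\mathcal F_t$ be the history before the episode and the perturbations of round $t$ are drawn. Constants may now depend on the game, $D$ and $\delta_0$.

**Lemma 4 (Dithered Gradients)** *The potential is bounded and Lipschitz, $\nabla u^\delta$ is $O(1/\delta)$-Lipschitz, and $\|\nabla u^\delta\|\ge G_\delta$. Moreover,*
$$\big\|\mathbb E[\hat\nabla_t|\mathcal F_t]-\nabla u^{\delta_t}(\theta_t)\big\|=O(\beta_t).$$

*Proof:* By Assumption 2, $\pi_{i,\theta}(\cdot|s)$ and $\pi_{i,\theta'}(\cdot|s)$ are within $B\|\theta-\theta'\|$ in total variation. Suppose each agent acts with some parameter within $\Delta$ of $\theta$. The trajectory can then be coupled to agree with that of $\Pi_\theta$ through stage $\tau$, except with probability $(\tau+1)NB\Delta$. Hence each $u_i$ is Lipschitz. Changing one block at a time shows that $u$ is bounded and Lipschitz.

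The vector $\nabla u^\delta(\theta)$ is the average of $\nabla u$ over a ball, which gives $\|\nabla u^\delta\|\ge G_\delta$. Balls of radius $\delta$ centered at $\theta$ and $\theta'$ differ in a fraction $O(\|\theta-\theta'\|/\delta)$ of their volume, which gives the Lipschitz bound.

Consider the density of a trajectory through stage $\tau$ under $\Pi_\theta$, relative to $\Pi_0$. By Fubini's theorem, for almost every $\theta$ its logarithmic gradient is $\sum_{\tau'\le\tau}\psi(\theta,s_{\tau'},a_{\tau'})$ on almost every trajectory. Dominated convergence, with the summable Lipschitz constants $O((\tau+1)\gamma^\tau)$ of the stage values, gives
$$\nabla_iu(\theta)=\nabla_iu_i(\theta)=\sum_{0\le\tau'\le\tau}\gamma^\tau\,\mathbb E_{\Pi_\theta}\big[r_i(s_\tau,a_\tau)\psi_i(\theta,s_{\tau'},a_{\tau'})\big]$$
for almost every $\theta$. This is the mean of (1) when both play and the score use $\theta$.

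Now condition on $\mathcal F_t$ and $\xi^i_t$. By (4), all beliefs are within $O(\alpha_t+\delta_t)$ of $\vartheta^i_t$. The estimate is bounded and the horizons have finite means. By the coupling, replacing actual play by $\Pi_{\vartheta^i_t}$ changes the mean of (1) by $O(\alpha_t+\delta_t)$. Since $\xi^i_t$ has a density, averaging over it gives
$$\mathbb E[\hat\nabla_{i,t}|\mathcal F_t]=\nabla_iu^{\delta_t}(\hat\theta^i_t)+O(\alpha_t+\delta_t).$$
Replacing $\hat\theta^i_t$ by $\theta_t$ costs $O(\alpha_t/\delta_t)$. ■

**Theorem 2 (Convergence with Dithering)** *Suppose Assumptions 1–3 hold in a Markov potential game, $\delta_t\downarrow0$, and $\delta_t/\alpha_t\to\infty$. Then the following hold almost surely.*

*(i) $\sum_{t\le T}\alpha_tG_{\delta_t}(\theta_t)^2\big/\sum_{t\le T}\alpha_t\to0$ as $T\to\infty$.*

*(ii) If $\sum_t\alpha_t\beta_t<\infty$, for example if $\delta_t=\sqrt{\alpha_t}$, then $u(\theta_t)$ converges and every accumulation point of $\theta_t$ is stationary.*

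*(iii) If $u$ is definable in an o-minimal structure, the conclusions of (ii) hold without the summability condition whenever the iterates are bounded.*

*Proof:* By Lemma 4 and $|u^\delta-u^{\delta'}|=O(|\delta-\delta'|)$,
$$u^{\delta_{t+1}}(\theta_{t+1})\ge u^{\delta_t}(\theta_t)+\alpha_tG_{\delta_t}(\theta_t)^2+\alpha_tZ_t-O(\alpha_t\beta_t+\delta_t-\delta_{t+1}),\tag{15}$$
where $Z_t=\langle\nabla u^{\delta_t}(\theta_t),\hat\nabla_t-\mathbb E[\hat\nabla_t|\mathcal F_t]\rangle$ is a bounded martingale difference. The series $\sum_t\alpha_tZ_t$ converges almost surely. Summing (15) gives, with a finite random constant $W$,
$$\sum_{t\le T}\alpha_tG_{\delta_t}(\theta_t)^2\le W+O\Big(\sum_{t\le T}\alpha_t\beta_t\Big).\tag{16}$$
Since $\beta_t\to0$ and $\sum_t\alpha_t=\infty$, (i) follows.

In case (ii), (15) shows that the bounded sequence $u^{\delta_t}(\theta_t)$ is nondecreasing up to a convergent series. So it converges, and so does $u(\theta_t)$. Suppose an accumulation point $\bar\theta$ is not stationary. As $\partial u$ is upper semicontinuous with compact convex values, $G_{3c}(\bar\theta)\ge c$ for some $c>0$. By (16), the step sizes of the rounds with $\|\theta_t-\bar\theta\|\le2c$ have a finite sum. The iterates must then leave this ball infinitely often, while also coming within $c$ of $\bar\theta$ infinitely often. Since the estimates are bounded, each outward crossing uses step sizes whose sum is bounded away from zero. This is a contradiction.

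For (iii), we use the following consequence of [4, Theorem 3.2 and Section 5]. Let $u$ be Lipschitz and definable, and let $\theta_{t+1}=\theta_t+\alpha_t(d_t+\omega_t)$ with $\theta_t,d_t$ bounded and $\sum_t\alpha_t\omega_t$ convergent. Suppose $\operatorname{dist}(d_t,\partial u(\bar\theta))\to0$ along every subsequence with $\theta_t\to\bar\theta$. Then $u(\theta_t)$ converges and all accumulation points are stationary. These hypotheses hold with $d_t=\mathbb E[\hat\nabla_t|\mathcal F_t]$, by Lemma 4, upper semicontinuity and martingale convergence. ■

Part (i) extends the guarantee of [1, Theorem 1] to nonsmooth policies. If a round $t\le T$ is drawn with probability proportional to $\alpha_t$, then $G_{\delta_t}(\theta_t)\to0$ in probability. Corollary 1 shows that the threshold is sharp: for every $C$, all three conclusions can fail when $\delta_t\le C\alpha_t$. (The field there can be chosen semialgebraic, which makes $u$ definable.) Dithering is private, adds no messages, and leaves the rule for sampling actions unchanged.

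## VI. An Example with the Penalty Policy

The policy in Section IV was designed for the proof, and its discount factor is small. We now show a failure for the penalty of [1, Eq. (23)], with the same coefficient $10$ and any $\gamma$. We use it as the logit of a binary action, whereas [1] uses it as the location of a logit-normal distribution.

Two agents choose $a_i\in\{0,1\}$ once. The game then enters an absorbing state with zero reward and fixed policies. Both agents receive $-1$ if $a=(0,0)$, and $0$ otherwise. With $\sigma$ the logistic function and $j\ne i$,
$$\pi_{i,\theta}(1)=\sigma(\mu_i),\qquad\mu_i=\theta_i-10(\theta_i-\theta_j)_+.$$
The potential $u=-\sigma(-\mu_1)\sigma(-\mu_2)$ has supremum $0$ and infimum $-1$.

The agents communicate in every round. They are *cautious* if they give weight $1/2$ to a report below their current belief, and weight $h\le1/2$ to any other report. This network is admissible with $T_B=1$.

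**Theorem 3 (Convergence to the Worst Policy)** *Fix $\gamma\in(0,1)$ and let $\delta_t=0$. With perfect information, $u(\theta_t)\to0$ almost surely from every initial point. There is $h>0$ such that, for cautious agents starting at $\theta_0=0$, $u(\theta_t)\to-1$ with probability $1-O(1/t_0)$.*

*Proof:* Let $b_j$ be agent $i$'s belief about $\theta_j$. Parameters move only in *active* rounds, those with $\mathcal T_1=0$ and $a=(0,0)$. In such a round, with logits evaluated at agent $i$'s belief,
$$\theta_{i,t+1}-\theta_{i,t}=\frac{\alpha_t}{1-\gamma}\times\begin{cases}-9\sigma(\mu_i)&\theta_i>b_j,\\ \sigma(\mu_i)&\theta_i=b_j,\\ \sigma(\mu_i)+10\sigma(\mu_j)&\theta_i<b_j.\end{cases}$$
The agents step toward each other whenever $|\theta_1-\theta_2|$ exceeds both belief errors. By (4), this gap never exceeds its initial value by more than $O(\alpha_0)$.

With perfect information, an active round raises $\theta_1+\theta_2$ by $\alpha_t(\sigma(\mu_1)+\sigma(\mu_2))/(1-\gamma)$. If this sum stayed bounded, rounds would be active with probability bounded below, and the increments would almost surely have an infinite sum. So both logits tend to $+\infty$, and $u\to0$.

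For cautious agents, choose $n_0$ so that a binomial variable with $n_0$ trials and success probability $(1-\gamma)\sigma(-2)^2$ is at least $5$ with probability at least $1/2$. Let $h=1/(1300n_0)$, and divide time into blocks of $n_0$ rounds. At the start of block $k$, set
$$\ell_k=\frac{\alpha_{kn_0}\sigma(\theta_1)}{1-\gamma},\qquad Y_k=\max\{b_1,\ b_2,\ \theta_1-12\ell_k,\ \theta_2-12\ell_k\}.$$
During the block, all parameters, beliefs and logits are within $O(\alpha_0)$ of $Y_k$. Measure heights from $Y_k$ in units of $\ell_k$. Since $\log\sigma$ is 1-Lipschitz, the down, tie and up steps are $-9+o(1)$, $1+o(1)$ and $11+o(1)$. Also $\ell_{k+1}/\ell_k=1+o(1)$. These estimates are uniform as $t_0\to\infty$.

While the parameters are at most $12$, a belief that is at most some $b\ge-1$ remains at most $b+13hn_0=b+0.01$ for the rest of the block. A parameter rises only from a height at most its owner's belief. By induction, beliefs stay at most $0.01$ and parameters stay at most $12$. After the first active round, parameters are at most $11.1$. In particular, $Y_{k+1}\le Y_k+0.02\ell_k$.

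Suppose the block has at least five active rounds. We claim that each $\theta_i$ lands at height at most $-1$ in one of them. If not, three observations apply to its steps after the first.

- Two consecutive down steps are impossible, since they end below $-5$.
- An up step starts in $(-1,0.01]$ and lands in $(9.9,11.1)$. It is followed by two down steps.
- A tie step leaves $\theta_i$ below $1.1$, and above $b_j$ until its next step. That step ends below $-1$.

These exclude every possibility for the second and third steps, which proves the claim. When $\theta_i\le-1$, cautious averaging gives $b_i\le-0.49$, so $b_i\le-0.48$ at the end of the block. Such a block therefore has $Y_{k+1}\le Y_k-0.4\ell_k$.

If $Y_k\le1$, all logits in the block are at most $2$, so it has at least five active rounds with conditional probability at least $1/2$. The conditional drift of $Y_k$ is then at most $-\ell_k/6$. Stop the process if it exceeds $1$. By (4), its increments are $O(\alpha_{kn_0})$, so its martingale part converges almost surely and has total variance $O(1/t_0)$. Since $Y_0=0$, Doob's inequality shows that the process is never stopped, with probability $1-O(1/t_0)$.

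On that event, $Y_k$ is a convergent sequence plus a decreasing one with decrements at least $\ell_k/6$. A finite limit would give $\sum_k\ell_k=\infty$, a contradiction. Hence $Y_k\to-\infty$, both logits tend to $-\infty$, and $u\to-1$. ■

## VII. Conclusion

For policies with kinks, consensus on parameters does not make networked play behave like gradient ascent. Belief errors of order $1/t$ can produce arbitrary smooth dynamics even when the potential is strongly concave. Dithering the score restores stationarity when its radius dominates the step size, and this scale is sharp.

These results do not contradict the theorem of [1], which assumes Lipschitz scores, and we make no claim about its Lake game experiments. Theorem 1 uses the positive self-weights in Assumption 3. We leave open whether it extends to protocols that relay delayed parameters without averaging.
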